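\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{The sharp solver tolerance for the posterior distribution in Bayesian inverse problems with a fixed true parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{C17} proposed to choose the tolerance $K$ of a forward solver by keeping the Bayes factor (BF) of the numerical model against the exact model near 1. We find the largest admissible tolerance when the data come from a fixed true parameter. With Gaussian noise, and for every atomless prior, forward map and truth, the worst total variation error of the posterior and the worst deviation of the BF agree up to universal constants. Both are given by an explicit functional of the exact model. Under prior mass and packing conditions of the usual nonparametric kind, their exact order is $\min\{1,Km\varepsilon_m/\sigma^2\}$. Here $m$ is the sample size, $\sigma$ the noise level and $\varepsilon_m$ the minimax rate for estimating the noiseless data. The upper bound needs only prior mass, and the lower bound holds for all atomless priors. Thus harder statistical problems need more accurate solvers. Above the threshold, a solver can make any event of non-negligible posterior probability appear certain, even though its prior expected error tends to zero.
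\end{abstract}

\section{Introduction}

A Bayesian inverse problem consists of a prior $\pi$ for a parameter $\theta$ and observations
$$
y_j=\G_j(\theta)+\sigma\xi_j,\qquad \xi_j\sim N(0,1),\quad j=1,\dots,m .
$$
The forward map (FM) $\G$ typically evaluates the solution of a differential equation at $m$ points. In a computation it is replaced by a solver $\tilde\G$, and the posterior $\Q_y$ by a numerical posterior $\tilde\Q_y$. The user controls a tolerance $K$:
\begin{equation}\label{eq:tol}
\sup_\theta\|\tilde\G(\theta)-\G(\theta)\|_m\le K,\qquad \|z\|_m^2=\frac1m\sum_{j=1}^m z_j^2 .
\end{equation}
How large can $K$ be if $\tilde\Q_y$ is to remain indistinguishable from $\Q_y$? This is the question of \citet{C16} and \citet{C17}.

We answer it for data generated by a fixed parameter $\theta_0$ in a class $\Theta_0$. Let $\varepsilon_m$ be the minimax rate for estimating $\G(\theta_0)$ in $\|\cdot\|_m$. Under the conditions of corollary~\ref{cor:law},
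\begin{equation}\label{eq:main}
\sup_{\theta_0\in\Theta_0}\ \sup_{\tilde\G}\ \E_{\theta_0}\|\tilde\Q_Y-\Q_Y\|_{TV}\asymp\min\Big\{1,\frac{Km\varepsilon_m}{\sigma^2}\Big\},
\end{equation}
where $\tilde\G$ ranges over the solvers that satisfy (\ref{eq:tol}). The critical tolerance is therefore
$$
K^*=\frac{\sigma^2}{m\varepsilon_m}.
$$
For solutions of smoothness $s$ in dimension $q$ it has order $m^{-(s+q)/(2s+q)}$. One might expect a large statistical error to hide a large numerical error. For the posterior distribution the opposite is true.

\subsection{Earlier bounds on the solver error}

\citet{C16} compared the numerical and exact models through their BF. \citet{C17} averaged half the absolute deviation of the BF from 1 over the prior predictive distribution. Keeping this quantity, the EABF, small led them to the guideline $K\lesssim\sigma/m$. They did not show that this order is needed, and they took a BF near 1 as the criterion for an accurate posterior without proving that the two are equivalent. Other work is of three kinds.

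For \textit{fixed data}, the posterior is locally Lipschitz in the likelihood \citep{Stuart,Sprungk,GI}. The constants contain the reciprocal of the normalization constant, which is typically exponentially large in $m$. \citet{CL} add lower bounds, which they do not expect to be tight in general.

For \textit{data drawn from the prior predictive}, one may compare the two joint laws of $(\theta,Y)$, as in \citet{Duong} and \citet{SH}. Their total variation (TV) distance is at most $K\sqrt m/(\sigma\sqrt{2\pi})$. Hence $K\ll\sigma/\sqrt m$ makes both the EABF and the average posterior error small. By (\ref{eq:main}), this is not enough at a fixed truth in nonparametric problems.

For a \textit{fixed truth}, \citet{Ogden} treats approximate likelihoods in parametric models. The closest nonparametric result that we know is by \citet{SS}. In a heteroscedastic random design model with Gaussian priors, they prove that the numerical posterior keeps the contraction rate $\varepsilon_m$ if the solver error is at most a small multiple of $\varepsilon_m^2$. They do not compare the two posteriors. Our threshold concerns the stronger property of closeness in TV, and it is larger than $\varepsilon_m^2$ whenever $s>q$.

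\subsection{Bayes factors and the mean residual}

Our main object is the \textit{mean residual} $b(\theta)$. Generate data from the truth, draw $\theta$ from the exact posterior, and average the residual of the data conditionally on that draw. Under the prior predictive this average would be zero. Under a fixed truth it is not, and it multiplies the solver error.

Section~\ref{sec:set} defines $b$. Section~\ref{sec:bf} shows that it determines both the worst BF and the worst posterior error, which justifies the BF as a criterion for choosing a tolerance. Sections~\ref{sec:up} and~\ref{sec:low} prove the two halves of (\ref{eq:main}). The idea of the lower bound is that, if $b$ were small, the average of a bounded number of posterior draws would estimate the truth better than is possible. Section~\ref{sec:ex} treats the heat and wave equations of \citet{C17}.

Three ingredients are borrowed. Concentration of Gaussian noise conditionally on a Gibbs sample, through log-concavity, is used for spin glasses; see lemma 3.6 of \citet{EA} and the source credited there. Part 3 of our lemma~\ref{lem:lc} is a conditional form of the Gaussian integration by parts that is standard in that subject \citep{Tal}, and that \citet{Xu} use for the EM algorithm. Bounding the divergence from the prior predictive by prior mass is classical \citep{YB,GvdV}.

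\section{Setting and a basic lemma}\label{sec:set}

Let $(\Theta,\pi)$ be any probability space and let $\G:\Theta\to\R^m$ be measurable. We measure everything in units of $\sigma$. Put $g=\G/\sigma$ and let the data be $Y=t+\xi$, with expectation $\E_t$. The \textit{truth} $t\in\R^m$ is arbitrary; the well specified case is $t=g(\theta_0)$. The density $f$ of $\xi$ is standard Gaussian, except in section~\ref{sec:up}. We write $|\cdot|$ for the Euclidean norm.

A \textit{solver} is a measurable map $v:\Theta\to\R^m$, standing for $\tilde\G=\sigma(g+v)$. Condition (\ref{eq:tol}) becomes
$$
|v(\theta)|\le\delta\ \text{ for all }\theta,\qquad \delta=K\sqrt m/\sigma .
$$
The numerical normalization constant and posterior are
$$
Z^v(y)=\int f(y-g-v)\,d\pi,\qquad d\Q^v_y=\frac{f(y-g-v)}{Z^v(y)}\,d\pi .
$$
We drop the superscript when $v=0$, and write $\av{\cdot}$ for integration against $\Q_y$. The log likelihood ratio and the BF are
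$$
\ell^v=\log\frac{f(y-g-v)}{f(y-g)},\qquad W^v=\frac{Z^v}{Z}=\av{e^{\ell^v}} .
$$
For Gaussian noise, $\ell^v=v\cdot(y-g)-|v|^2/2$. The triangle inequality gives $2\|\Q^v_y-\Q_y\|_{TV}\le\av{|e^{\ell^v}-1|}+|W^v-1|$, so
\begin{equation}\label{eq:n}
\max\{\|\Q^v_y-\Q_y\|_{TV},\,|W^v-1|\}\le n^v:=\av{|e^{\ell^v}-1|}.
\end{equation}
The two quantities of interest are
$$
D_t(\delta)=\sup_{|v|\le\delta}\E_t\|\Q^v_Y-\Q_Y\|_{TV},\qquad
B_t(\delta)=\sup_{|v|\le\delta}\E_t\min\{1,|W^v-1|\}.
$$
Both are nondecreasing in $\delta$.

Let $J_t(dy,d\theta)=f(y-t)\,dy\,\Q_y(d\theta)$ be the joint law of the data and one posterior draw. Under $J_t$, the law of $Y$ given $\theta$ is
\begin{equation}\label{eq:mu}
\mu_\theta(dy)\propto\frac{f(y-t)f(y-g(\theta))}{Z(y)}\,dy .
\end{equation}
Call its mean $\bar y(\theta)$. The mean residual and the posterior mean are
$$
b(\theta)=\bar y(\theta)-g(\theta),\qquad \hat g(y)=\av{g}.
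$$
Note that $b$ depends on $t$. Where $b=0$, the symbol $b/|b|$ denotes a fixed unit vector. These definitions make sense for any nonzero finite measure $\pi$.

\begin{lemma}\label{lem:lc}
For every nonzero finite measure $\pi$ and all $g$, $t$ and $\theta$:
\begin{enumerate}
\item Every probability measure proportional to $e^{u\cdot y}\mu_\theta(dy)$, $u\in\R^m$, has covariance at most $I$. Moreover $\int e^{u\cdot(y-\bar y)}d\mu_\theta\le e^{|u|^2/2}$.
\item If a probability measure $\mu'$ satisfies $\mu'\le e^M\mu_\theta$, its mean is within $\sqrt{2M}$ of $\bar y$.
\item $b(\theta)=-\int(\hat g(y)-t)\,\mu_\theta(dy)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $F(y)=\log\int e^{y\cdot g-|g|^2/2}d\pi$ is smooth and convex, and $\nabla F=\hat g$. It is at most $|y|^2/2$ plus a constant, so by convexity $\nabla F$ grows at most linearly. The density of $\mu_\theta$ is proportional to
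$$
\exp\{-|y|^2/2+(t+g(\theta))\cdot y-F(y)\}.
$$
The negative logarithm of this density, and of each of its tilts, has Hessian at least $I$. By the inequality of \citet{BL}, such a density has covariance at most $I$. These covariances are the Hessians of the log Laplace transform of $\mu_\theta$, which proves 1.

For 2, let $u$ be the difference of the means. By Jensen's inequality and part 1, $|u|^2\le\log\int e^{u\cdot(y-\bar y)}d\mu'\le M+|u|^2/2$.

Finally, the gradient of the density integrates to zero. Thus $\int(-y+t+g(\theta)-\hat g(y))\,d\mu_\theta=0$, which is 3.
\end{proof}

For $|v|\le\delta\le1$ we decompose
\begin{equation}\label{eq:zeta}
\ell^v=v\cdot b+\zeta,\qquad\text{where}\qquad \E_{J_t}\big(e^{2|\zeta|}-1\big)\le 2e^3\delta .
\end{equation}
To see the bound, note that $\zeta=v\cdot(Y-\bar y)-|v|^2/2$. By convexity $e^{2|\zeta|}-1\le\delta e^{2|\zeta|/\delta}$, and part 1 of the lemma applies conditionally on $\theta$.

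\section{Bayes factors and the posterior error}\label{sec:bf}

Define, in terms of the exact model only,
$$
\Phi_t(\delta)=\E_t\min\Big\{1,\ \log\av{e^{\delta(1+|b|)}}\Big\}.
$$

\begin{theorem}\label{thm:bf}
There are universal constants $c,C>0$ such that, for all $m,\pi,g,t$ and $0<\delta\le1$,
$$
c\,\Phi_t(\delta/2)\le B_t(\delta)\le C\,\Phi_t(2\delta)\qquad\text{and}\qquad D_t(\delta)\le C B_t(\delta).
$$
If $\pi$ is atomless, then also $B_t(\delta)\le6D_t(\delta)$.
\end{theorem}

\begin{proof}
We omit $t$, $\delta$ and the superscript $v$ where they are clear. Let
$$
N=\sup_{|v|\le\delta}\E_t\frac{n}{1+W}.
$$
Since $1+W\le2+n$, we have $\min\{1,n\}\le3n/(1+W)$. By (\ref{eq:n}), $D\le3N$ and $B\le3N$.

\textit{Step 1: $N\le2B+2\delta$.} Fix $v$. Consider the model on $\Theta\times\{0,1\}$ with prior $\pi$ on each copy and FM $g(\theta)+iv(\theta)$. Let $\bar\E$ denote expectation under its joint law of data and posterior draw. Given $Y=y$, the law of $\theta$ is $(1+e^\ell)\Q_y/(1+W)$. Hence, for bounded $h(\theta,y)$,
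\begin{equation}\label{eq:tanh}
\bar\E[h\tanh(\ell/2)]=\E_t\frac{\av{h(e^\ell-1)}}{1+W}.
\end{equation}
By lemma~\ref{lem:lc}, the variance of $\ell$ given $(\theta,i)$ is at most $\delta^2$. The law of $Y$ given $(\theta,1)$ is the tilt by $e^{v\cdot y}$ of its law given $(\theta,0)$. Integrating the covariance bound along this tilt shows that the two conditional means of $\ell$ differ by at most $\delta^2$. So $a(\theta)=\bar\E[\ell\mid\theta]$ satisfies $\bar\E|\ell-a|\le2\delta$.

Let $s=1$ where $a\ge0$ and $s=-1$ elsewhere. If $s\ell<0$ then $|\ell|\le|\ell-a|$. Therefore
$$
|\tanh(\ell/2)|\le s\tanh(\ell/2)+|\ell-a| .
$$
The function $s$ does not depend on the data, so $v1_{\{s=1\}}$ and $v1_{\{s=-1\}}$ are solvers. Let $W^+$ and $W^-$ be their BFs. By (\ref{eq:tanh}),
$$
\E_t\frac n{1+W}\le\E_t\frac{(W^+-1)-(W^--1)}{1+W}+2\delta .
$$
The last fraction is at most 1, and at most $|W^+-1|+|W^--1|$. Its expectation is thus at most $2B$.

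\textit{Step 2: $N\le2D$ if $\pi$ is atomless.} Fix $v$ and take the sets $E_k$ of lemma~\ref{lem:thin} with $\gamma=1/2$. For each $y$, the BF of $v_k=v1_{E_k}$ tends to $\bar W=(1+W)/2$, and
$$
2\|\Q^{v_k}_y-\Q_y\|_{TV}\to\frac12\av{|1/\bar W-1|+|e^\ell/\bar W-1|}\ge\frac n{1+W}.
$$
Now use bounded convergence.

Step 2 gives $B\le6D$. Step 1 gives $D\le6B+6\delta$, and $\delta\le CB$ by lemma~\ref{lem:floor}.

\textit{Step 3: the formula.} By (\ref{eq:zeta}),
$$
|e^\ell-1|\le e^{\delta|b|+|\zeta|}-1\le\tfrac12(e^{2\delta|b|}-1)+\tfrac12(e^{2|\zeta|}-1).
$$
For $X\ge1$ we have
\begin{equation}\label{eq:log}
\min\{1,X-1\}\le\min\{1,\log X\}/\log2 .
\end{equation}
Together with $\Phi(2\delta)\ge\delta$, these give $\E_t\min\{1,n\}\le C\Phi(2\delta)$.

For the converse take $v=\delta b/|b|$. Then $e^{\delta|b|/2}=e^{(\ell-\zeta)/2}\le\frac12(e^\ell+e^{|\zeta|})$, so
$$
\log\av{e^{\delta|b|/2}}\le\tfrac12|W-1|+\tfrac12\av{e^{|\zeta|}-1}.
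$$
Hence $\Phi(\delta/2)\le B+C\delta$, and lemma~\ref{lem:floor} finishes the proof.
\end{proof}

Jensen's inequality and part 3 of lemma~\ref{lem:lc} give
\begin{equation}\label{eq:jensen}
\E_{J_t}\min\{1,\delta(1+|b|)\}\le\Phi_t(\delta)\le\delta+\log\E_{J_t}e^{\delta|b|}\le\delta+\log\E_te^{\delta|\hat g(Y)-t|}.
\end{equation}
So the numerical error is amplified by at most the statistical error of the posterior mean. For linear problems the amplification can be computed.

\begin{corollary}\label{cor:lin}
Suppose that $\pi$ is atomless and $g(\theta)\sim N(0,\Gamma)$ under $\pi$. Put $S=\Gamma(I+\Gamma)^{-1}$. Then, with universal constants, for all $t$ and $\delta\le 1$,
$$
D_t(\delta)\asymp B_t(\delta)\asymp\min\Big\{1,\ \delta\sqrt{1+|(I-S)t|^2+\operatorname{tr}S^3}\Big\}.
$$
\end{corollary}

\begin{proof}
The posterior law of $g$ is $N(Sy,S)$, and (\ref{eq:mu}) gives $b=(I+S)^{-1}(t-Sg)$. Under $J_t$ we have $g\sim N(St,S+S^2)$, so $b\sim N((I-S)t,\,S^3(I+S)^{-1})$. In (\ref{eq:jensen}), use the Paley--Zygmund inequality for the lower bound. For the upper bound, Gaussian concentration gives $\log\E e^{\delta|b|}\le\delta\E|b|+\delta^2/2$.
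\end{proof}

The next result describes an individual solver: up to an error of order $\delta$, it acts as a change of prior.

\begin{theorem}\label{thm:prior}
For every $t$ and every solver with $|v|\le\delta\le1$ there is a possibly improper prior $\pi'$, not depending on the data, whose exact posterior satisfies
$$
\E_t\|\Q^v_Y-\Q_Y[\pi']\|_{TV}\le3\delta .
$$
\end{theorem}

\begin{proof}
Let $J^v$ be the joint law for the FM $g+v$. Put $a=\E_{J^v}[\ell\mid\theta]$ and $\pi'=e^a\pi$. Then $\Q_y[\pi']\propto e^{a-\ell}\Q^v_y$. As in (\ref{eq:n}), the expected distance is at most $\E_{J^v}(e^{|a-\ell|}-1)$. By convexity and lemma~\ref{lem:lc}, this is at most $\delta(2e^{1/2}-1)$. The same bound shows that $\Q_Y[\pi']$ is proper almost surely.
\end{proof}

\subsection{Remarks on Theorem \ref{thm:bf}}

\begin{itemize}
\item \textbf{Tolerances and single solvers:} The suprema are essential. If $\tau$ preserves $\pi$, the FM $g\circ\tau$ has BF equal to 1 and may have a very different posterior.
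\item \textbf{Other norms:} Steps 1 and 2 only multiply solvers by indicators. So $B/6\le D\le6B+6\delta$ also holds for atomless priors when (\ref{eq:tol}) is imposed in the maximum norm.
\item \textbf{Continuity:} If $\Theta$ is a separable metric space with its Borel sets, every solver is a $\pi$-a.e.\ limit of continuous ones with the same tolerance. Restricting to continuous $v$ changes neither $D$ nor $B$.
\item \textbf{Atoms:} A point mass prior has $D=0$, so lower bounds on $D$ need some condition on atoms.
\end{itemize}

\section{An upper bound from prior mass}\label{sec:up}

In this section $f(z)=\prod_j\rho(z_j)$, where $\rho$ is a positive $C^2$ density with $|(\log\rho)''|\le L$. This includes Gaussian, logistic and Student noise.

\begin{theorem}\label{thm:up}
Suppose that, for some $r>0$,
\begin{equation}\label{eq:mass}
\pi(|g-t|\le r)\ge e^{-r^2}.
\end{equation}
Let $v$ be any solver, let $\delta>0$ and put $p=\pi(|v|>\delta)$. Then both $\E_t\|\Q^v_Y-\Q_Y\|_{TV}$ and $\E_t\min\{1,|W^v-1|\}$ are at most
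$$
3\sqrt L\,\delta\sqrt{1+(1+L)r^2}+\sqrt{2p}\;e^{(1+L)r^2/2}.
$$
\end{theorem}

\begin{proof}
Write $f_t=f(\cdot-t)$ and $M=(1+L)r^2$. The bound on $(\log\rho)''$ gives $f_t^2/f_{t+u}\le e^{L|u|^2}f_{t-u}$. Restrict the integral defining $Z$ to $\{|g-t|\le r\}$ and apply Jensen's inequality to $1/x$. We obtain
\begin{equation}\label{eq:chi}
\int f_t^2/Z\le e^M,\qquad\text{and hence}\qquad\E_t\log(f_t/Z)\le M .
\end{equation}

Suppose first that $p=0$. Put $\delta_1=\sqrt L\delta$. We may assume $\delta_1\le1$, since otherwise the bound exceeds 1. Let $X=-v\cdot\nabla\log f(y-g)$. By Taylor's theorem, $|\ell^{\lambda v}-\lambda X|\le\lambda^2\delta_1^2/2$ for all real $\lambda$. For $\lambda\ge1$, Jensen's inequality then gives
$$
\log\av{e^{|X|}}\le\frac1\lambda\log\av{e^{\lambda X}+e^{-\lambda X}}\le\frac{\lambda\delta_1^2}2+\frac1\lambda\log\frac{Z^{\lambda v}+Z^{-\lambda v}}Z .
$$
The functions $Z^{\pm\lambda v}$ are probability densities. By Jensen's inequality and (\ref{eq:chi}), the last logarithm has expectation at most $M+\log2$. Choosing $\lambda=\sqrt{2(M+\log2)}/\delta_1\ge1$ gives
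$$
\E_t\log\av{e^{|\ell^v|}}\le\delta_1\sqrt{2(M+\log2)}+\delta_1^2/2 .
$$
By (\ref{eq:log}), $\E_t\min\{1,n^v\}\le3\delta_1\sqrt{1+M}$.

In general let $v'=v1_{\{|v|\le\delta\}}$. Then $n^v\le n^{v'}+U$, where $U=\av{(e^{\ell^v}+1)1_{\{|v|>\delta\}}}$ satisfies $\int UZ=2p$. By the Cauchy--Schwarz inequality and (\ref{eq:chi}),
$$
\E_t\min\{1,U\}\le\E_t\sqrt U\le\sqrt{2p\,e^M}.
$$
The result follows from (\ref{eq:n}).
\end{proof}

\subsection{Remarks on Theorem \ref{thm:up}}

\begin{itemize}
\item \textbf{Generality:} Condition (\ref{eq:mass}), with $r=\sqrt m\varepsilon_m/\sigma$, is the usual prior mass condition \citep{GvdV,Nickl}. The proof uses no tests, no entropy bound and no stability estimate for the inverse problem.
\item \textbf{Prior truncation:} Let $\theta_k$ be a truncation of $\theta$, with law $\pi_k$. The map $\theta\mapsto\tilde\G(\theta_k)$ defines a solver. The theorem then compares the posterior computed from $\tilde\G$ and $\pi_k$ with the exact posterior law of $\theta_k$. It applies even when $\|\pi_k-\pi\|_{TV}=1$, as for Gaussian series priors, where the bound of \citet{C17} gives no information.
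\end{itemize}

\section{A lower bound for all priors}\label{sec:low}

We return to Gaussian noise. The following is the configuration commonly used to prove a minimax lower bound of order $r$.

\begin{assumption}\label{as:pack}
There are a finite set $T\subset\R^m$, a point $t_*$, an orthogonal projection $P$ and numbers $r>0$, $\Lambda\ge1$ such that, for all distinct $t,t'\in T$,
$$
\#T\ge e^{2r^2},\qquad|t-t_*|\le r,\qquad|P(t-t')|\ge2r/\Lambda .
$$
\end{assumption}

\begin{theorem}\label{thm:low}
Given $\Lambda\ge1$ and $\beta\in(0,1)$, there are $c_1,r_1>0$ with the following property. Let assumption~\ref{as:pack} hold with $r\ge r_1$, and let $\pi$ and $g$ be arbitrary. Suppose that either
\begin{itemize}
\item[(a)] $\operatorname{rank}P\le\Lambda r^2$, or
\item[(b)] $\E_t\Q_Y(|g-t|>\Lambda r)\le\beta/3$ for all $t\in T$.
\end{itemize}
Then there is $t\in T$ such that, for all $0<\delta\le1$ and with $\tau=2\beta+e^{-c_1\delta r/2}$:
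\begin{enumerate}
\item $J_t(|b|\le c_1r)\le\beta$.
\item For every event $E\subset\Theta$, the solver $v=\delta1_E\,b/|b|$ satisfies
$$\E_t\big[\Q_Y(E)\,\Q^v_Y(E^c)\big]\le\tau .$$
\item $B_t(\delta)\ge c(1-\beta)\min\{1,c_1\delta r\}$, with $c$ universal. If $\pi$ is atomless, the same bound holds for $D_t(\delta)$, and $D_t(\delta)\ge1-2\sqrt\tau$.
\end{enumerate}
\end{theorem}

Case (a) asks nothing of the prior. Case (b) allows $P=I$, and so any packing, if the posterior contracts at rate $r$. When $\tau$ is small, part 2 says that an event becomes almost certain under the numerical posterior unless the exact posterior almost excludes it.

The starting point is an identity. Put $x(\theta)=P(g(\theta)-t)$. If $x$ is bounded, part 3 of lemma~\ref{lem:lc} gives, for every event $A$,
\begin{equation}\label{eq:stein}
-\E_{J_t}[1_A\,x\cdot b]=\E_t\big[\av{1_Ax}\cdot\av x\big].
\end{equation}
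For $A=\Theta$ the right side is the squared risk of the projected posterior mean. We need to use (\ref{eq:stein}) on the set where $b$ is small, and there the right side is not a square. The next lemma removes the cross term by averaging over reweightings of the prior.

\begin{lemma}\label{lem:key}
Let $R\ge1$, $\kappa>0$ and $A=\{|x|\le R,\ |b|\le\kappa\}$. There is an event $A'\subset A$ with
$$
J_t(A\setminus A')\le e^{-R^{2/3}}\qquad\text{and}\qquad\E_t|\av{1_{A'}x}|^2\le R\kappa+4R^{4/3}.
$$
\end{lemma}

\begin{proof}
We may assume $\pi(A)>0$. Put $M=R^{2/3}$. A superscript $\circ$ refers to the model with prior $1_A\pi$. Let $p(y)=\Q_y(A)$ and $q(\theta)=\int p\,d\mu^\circ_\theta$. On $\R^m\times A$ we have $J_t=pJ^\circ_t$, and $\mu_\theta=p\mu^\circ_\theta/q(\theta)$. Define
$$
A'=A\cap\{q\ge e^{-M}\}.
$$
Then $J_t(A\setminus A')=\E_{J^\circ_t}[q1_{A\setminus A'}]\le e^{-M}$. Also $\mu_\theta\le e^M\mu^\circ_\theta$ for $\theta\in A'$. We may assume $\pi(A')>0$.

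For $0\le\lambda\le M$, a subscript $\lambda$ refers to the model with prior $(e^\lambda1_{A'}+1_{A\setminus A'})\pi$. Its normalization constant lies between $Z^\circ$ and $e^MZ^\circ$. By (\ref{eq:mu}), $\mu_{\lambda,\theta}\le e^M\mu^\circ_\theta$. Two applications of part 2 of lemma~\ref{lem:lc}, both to $\mu^\circ_\theta$, give
$$
|b_\lambda|\le\kappa+2\sqrt{2M}\quad\text{on }A'.
$$
Let $s_\lambda(y)$ be the posterior probability of $A'$ in this model. Its prior is carried by $\{|x|\le R\}$, so (\ref{eq:stein}) applies to it and yields
\begin{align*}
R(\kappa+2\sqrt{2M})&\ge\E_t\big[\av{1_{A'}x}_\lambda\cdot\av x_\lambda\big]\\
&\ge\E_t|\av{1_{A'}x}_\lambda|^2-R^2\,\E_t[s_\lambda(1-s_\lambda)].
\end{align*}
The posterior conditioned on $A'$ is the same in all these models, and $s_\lambda\ge\Q_y(A')$. Hence $|\av{1_{A'}x}_\lambda|\ge|\av{1_{A'}x}|$. Moreover $s_\lambda(1-s_\lambda)=\partial s_\lambda/\partial\lambda$, whose integral over $\lambda$ is at most 1. Averaging over $\lambda\in[0,M]$ gives
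$$
\E_t|\av{1_{A'}x}|^2\le R\kappa+2R\sqrt{2M}+R^2/M\le R\kappa+4R^{4/3}.\qedhere
$$
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:low}]
Put
$$
\Lambda_1=\Lambda+1+\sqrt{3\Lambda/\beta},\qquad R=\Lambda_1r,\qquad s=r/\Lambda,\qquad k=\lceil2R^2/s^2\rceil .
$$
The integer $k$ depends only on $\Lambda$ and $\beta$. Let $\kappa=c_1r$, with $c_1\le1$ to be chosen.

\textit{Step 1: choice of the truth.} Given $Y$, draw $\theta_1,\dots,\theta_k$ independently from $\Q_Y$, and let $\hat t=k^{-1}\sum_iPg(\theta_i)$. The events $H_t=\{|\hat t-Pt|<s\}$, $t\in T$, are disjoint. Write $\mathbb P_t$ for the law of the data and the draws. Since $\E_{t_*}(d\mathbb P_t/d\mathbb P_{t_*})^2\le e^{r^2}$,
$$
\frac1{\#T}\sum_t\mathbb P_t(H_t)\le\frac{e^{r^2/2}}{\#T}\sum_t\mathbb P_{t_*}(H_t)^{1/2}\le\frac{e^{r^2/2}}{\sqrt{\#T}}\le e^{-r^2/2}.
$$
Fix $t\in T$ with $\mathbb P_t(H_t)\le e^{-r^2/2}$.

\textit{Step 2: distant draws.} We claim that $J_t(|b|\le\kappa,\ |x|>R)\le\beta/3$. In case (b) this is immediate. In case (a), note that $x+Pb=\E_{J_t}[P\xi\mid\theta]$, whose second moment is at most $\operatorname{rank}P$. By Markov's inequality the probability is at most $\Lambda r^2/(R-\kappa)^2\le\beta/3$.

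\textit{Step 3: nearby draws.} Take $A$ and $A'$ from lemma~\ref{lem:key}. Let $V$ be the event that all $k$ draws lie in $A'$. By Jensen's inequality, $\mathbb P_t(V)\ge J_t(A')^k$. Expanding the square and using the conditional independence of the draws,
$$
\E_t\big[1_V|\hat t-Pt|^2\big]\le\frac{R^2}k\,\mathbb P_t(V)+\E_t|\av{1_{A'}x}|^2 .
$$
Markov's inequality on $V$ and the choice of $k$ now give
$$
e^{-r^2/2}\ge\mathbb P_t(H_t)\ge\tfrac12\mathbb P_t(V)-\frac{R\kappa+4R^{4/3}}{s^2}.
$$
Consequently
$$
J_t(A')^k\le2e^{-r^2/2}+2\Lambda^2\big(\Lambda_1c_1+4\Lambda_1^{4/3}r^{-2/3}\big).
$$
Choose $c_1$ small and $r_1$ large so that the right side is at most $(\beta/3)^k$ and $e^{-R^{2/3}}\le\beta/3$. Then $J_t(A)\le2\beta/3$. With step 2 this proves part 1.

\textit{Step 4: part 2.} Let $u=b/|b|$ and $h=c_1\delta r/2$. We have
$$
\ell^{\delta u}=\delta\{|b|+u\cdot(Y-\bar y)-\delta/2\}.
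$$
This is at least $h$ if $|b|>c_1r$ and $u\cdot(Y-\bar y)\ge-(c_1r-1)/2$. After enlarging $r_1$, part 1 and lemma~\ref{lem:lc} show that $\omega(y)=\Q_y(\ell^{\delta u}<h)$ has expectation at most $2\beta$. For $v=\delta1_Eu$,
$$
W^v\ge e^h(\Q_y(E)-\omega(y)),\qquad\Q^v_y(E^c)=\Q_y(E^c)/W^v .
$$
Hence $\Q_y(E)\Q^v_y(E^c)\le\omega(y)+e^{-h}$, which gives part 2.

\textit{Step 5: part 3.} The first two claims follow from part 1, theorem~\ref{thm:bf} and (\ref{eq:jensen}). For the last, assume $\tau<1$. Apply part 2 to the sets $E_i$ of lemma~\ref{lem:thin} with $\gamma=\sqrt\tau$, and call the solvers $v_i$. Since $\Q_y(E_i)\to\gamma$ for all $y$, we get $\limsup_i\E_t\Q^{v_i}_Y(E_i^c)\le\tau/\gamma$. On the other hand $\E_t\Q_Y(E_i^c)\to1-\gamma$.
\end{proof}

\subsection{The critical tolerance}

Consider a sequence of problems indexed by $m$, with a class $\Theta_0$ of true parameters. Let $r_m=\sqrt m\,\varepsilon_m/\sigma\to\infty$. We use two conditions, with constants independent of $m$.
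\begin{itemize}
\item[(U)] Condition (\ref{eq:mass}) holds for all $t\in g(\Theta_0)$, with $r\asymp r_m$.
\item[(L)] Assumption~\ref{as:pack} holds for some $T\subset g(\Theta_0)$, with $r\asymp r_m$. In addition, either $\operatorname{rank}P\le\Lambda r^2$ or $\max_{t\in T}\E_t\Q_Y(|g-t|>\Lambda r)\to0$.
\end{itemize}
Together they make $\varepsilon_m$ the minimax rate. Step 1 above applies to any estimator and gives the lower bound. Condition (U) provides an $O(r_m)$-net with $e^{O(r_m^2)}$ points, and least squares over this net attains the rate.

\begin{corollary}[Critical tolerance]\label{cor:law}
Let the priors be atomless and assume (U) and (L). For all large $m$, uniformly in $K>0$,
$$
\sup_{t\in g(\Theta_0)}D_t(\delta)\asymp\sup_{t\in g(\Theta_0)}B_t(\delta)\asymp\min\Big\{1,\frac{Km\varepsilon_m}{\sigma^2}\Big\}.
$$
If $Km\varepsilon_m/\sigma^2\to\infty$, the first supremum tends to 1. The lower bounds do not use (U). Under the rank condition in (L), they hold for every sequence of atomless priors.
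\end{corollary}

\begin{proof}
We have $\delta r_m=Km\varepsilon_m/\sigma^2$. Theorem~\ref{thm:up} gives the upper bounds. Theorem~\ref{thm:low} with $\beta=1/2$, applied at $\min\{\delta,1\}$, gives the lower bounds. For the limit, use the last bound in that theorem and let $m\to\infty$ and then $\beta\to0$.
\end{proof}

\section{Examples}\label{sec:ex}

In this section $\sigma$ is fixed, and constants may depend on everything except $m$ and $K$. We first record a way to check (L).

Suppose that $g(\Theta_0)$ contains the points $t_*+\sum_{i=1}^d\pm w_i$, where the $w_i$ are orthogonal and $0<a\le|w_i|\le1/4$. The Varshamov--Gilbert lemma gives at least $e^{d/8}$ sign vectors at mutual Hamming distance at least $d/4$. So assumption~\ref{as:pack} and the rank condition hold with $r=\sqrt d/4$, with $P$ the projection on the span of the $w_i$, and with $\Lambda$ depending only on $a$.

Now let $\G(\theta)$ be the values of a function $u_\theta$ on a regular grid in $[0,1]^q$, and let $s\ge1$ be an integer. Suppose that, for some open cube $O$, some function $u_*$ and some $c>0$,
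\begin{equation}\label{eq:ball}
\{u_\theta:\theta\in\Theta_0\}\supset\{u_*+w:\ w\in C_c^\infty(O),\ \|w\|_{C^s}\le c\}.
\end{equation}
Divide $O$ into $d=k^q$ equal cubes, where $k=\lceil m^{1/(2s+q)}\rceil$. Place a rescaled smooth bump of height $c_0k^{-s}$ in each. The vectors of grid values are orthogonal, with squared lengths of order $c_0^2mk^{-2s-q}\asymp c_0^2$. For small $c_0$ this proves (L), with the rank condition and $\varepsilon_m=m^{-s/(2s+q)}$.

\subsection{The thermal conductivity in a 1D heat equation}

Following \citet{C17}, let $u_\theta$ solve
$$
-(e^\theta u')'=\sin(\pi x),\qquad u(0)=u(1)=0,
$$
and let $\G_j(\theta)=u_\theta(j/m)$. Let $(\phi_n)_{n\ge1}$ be the orthonormal cosine basis of $L^2(0,1)$, starting with the constant, and put $\|\theta\|_{(s)}^2=\sum n^{2s}\theta_n^2$. For an integer $\alpha\ge2$, take $\Theta_0=\{\|\theta\|_{(\alpha)}\le1\}$. Take as prior the law of $\sum n^{-\alpha-1/2}\zeta_n\phi_n$, with independent standard normal $\zeta_n$.

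\begin{corollary}
For this problem (\ref{eq:main}) holds with $\varepsilon_m=m^{-(\alpha+1)/(2\alpha+3)}$. The worst posterior error tends to 0 if and only if
$$K=o\big(m^{-(\alpha+2)/(2\alpha+3)}\big).$$
This condition on $K$ is necessary for every sequence of atomless priors.
\end{corollary}

\begin{proof}
For $\theta=0$ the solution is $u_*=\pi^{-2}\sin(\pi x)$. Let $w\in C_c^\infty(1/8,3/8)$ have small $C^{\alpha+1}$ norm. Then $\theta=-\log(1+w'/u_*')$ lies in $\Theta_0$, and $u_\theta=u_*+w$ because $e^\theta(u_*+w)'=u_*'$. This is (\ref{eq:ball}) with $s=\alpha+1$, so (L) holds.

For (U), write
$$
u_\theta(x)=\int_0^xe^{-\theta(z)}\big(c_\theta+\pi^{-1}\cos(\pi z)\big)\,dz,
$$
where $c_\theta$ is fixed by $u_\theta(1)=0$. Let $\theta$ and $\theta_0$ lie in a bounded subset of $H^1$. Put $h=\theta-\theta_0$ and $H(x)=\int_0^xh$, so that $\|H\|_{L^2}+|H(1)|\le C\|h\|_{(-1)}$. The difference $e^{-\theta}-e^{-\theta_0}$ is $h$ times a function bounded in $H^1$. The identity $\int_0^xh\psi=H(x)\psi(x)-\int_0^xH\psi'$ therefore bounds first $|c_\theta-c_{\theta_0}|$ and then $\|u_\theta-u_{\theta_0}\|_{L^2}$ by $C\|h\|_{(-1)}$. As the derivatives of the solutions are bounded,
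$$
\|\G(\theta)-\G(\theta_0)\|_m\le C(\|h\|_{(-1)}+1/m).
$$

Let $d=\lceil m^{1/(2\alpha+3)}\rceil\asymp m\varepsilon_m^2$. The event that $|\zeta_n|\le(n/d)^{\alpha+3/2}$ for all $n\le d$ has probability at least $e^{-Cd}$. Apply Markov's inequality to the independent terms with $n>d$. It follows that the symmetric set
$$
\mathcal S=\{\|\theta\|_{(-1)}\le Cd^{-\alpha-1},\ \|\theta\|_{(1)}\le C\}
$$
has prior mass at least $e^{-Cd}$. The first $d$ terms of any $\theta_0\in\Theta_0$ have squared Cameron--Martin norm at most $d$. Translating $\mathcal S$ by them reduces its mass by at most the factor $e^{-d/2}$. The remaining terms of $\theta_0$ have $\|\cdot\|_{(-1)}\le d^{-\alpha-1}\le\varepsilon_m$. This proves (U).
\end{proof}

For $\alpha=2$ the critical tolerance is $m^{-4/7}$. The EABF guideline asks for $m^{-1}$, and the prior predictive bound would suggest $m^{-1/2}$.

\subsection{One solver that fails for all truths in a 1D wave equation}

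The solvers in theorem~\ref{thm:low} depend on the truth. We now show that the threshold can be reached without such dependence, and in the maximum norm.

In the wave equation example of \citet{C17}, one observes $u(x,1)=\sum_nA_n(-1)^n\sin(n\pi x)$. We keep the terms $n\le m$ and observe at $x_j=j/(m+1)$. The prior makes the $A_n\sim N(0,n^{-2\alpha-1})$ independent, with $\alpha>0$. By a \textit{smooth truth} we mean the first $m$ terms of a fixed sequence with $\sum n^{2\alpha}A_n^2<\infty$. Put $d=\lceil m^{1/(2\alpha+1)}\rceil$.

\begin{theorem}\label{thm:wave}
For every smooth truth, $D_t(\delta)\asymp\min\{1,K\sqrt{md}\}$. Suppose that $K\sqrt m\to0$ and $K\sqrt{md}\to\infty$. Then there are continuous solvers with $\max_j|\tilde\G_j-\G_j|\le K$, and periodic sets $E_m\subset\R$ with density tending to zero, such that for every smooth truth
$$
\Q_Y(A_1\in E_m)\to0\qquad\text{and}\qquad\tilde\Q_Y(A_1\in E_m)\to1
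$$
in probability. The EABF of these solvers tends to zero.
\end{theorem}

\begin{proof}
The vectors $\varphi_n=\sqrt{2/(m+1)}\,((-1)^n\sin(n\pi x_j))_j$ form an orthonormal basis of $\R^m$. We denote coordinates in this basis by a superscript $(n)$. The prior variance of $g^{(n)}$ is $\lambda_n\asymp(d/n)^{2\alpha+1}$. The matrix $S$ of corollary~\ref{cor:lin} has eigenvalues $s_n=\lambda_n/(1+\lambda_n)$, so $\operatorname{tr}S^3\asymp d$. By dominated convergence,
\begin{equation}\label{eq:bias}
|(I-S)t|^2\le Cm\sum_n\min\{1,(n/d)^{4\alpha+2}\}A_n^2=o(d).
\end{equation}
Corollary~\ref{cor:lin} gives the first claim. The last claim holds because the EABF is at most $\delta/\sqrt{2\pi}$.

\textit{The solver.} Put $l=(\log(\delta\sqrt d))^{1/4}$, which tends to infinity, and
$$
E=l\Z+[0,3/l],\qquad E'=l\Z+[1/l,2/l].
$$
Let $\chi$ be continuous with $1_{E'}\le\chi\le1_E$. Let $\Pi$ project on the modes $d<n\le2d$, and define
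$$
z=\Pi g,\qquad h_j(z)=m^{-1/2}\tanh\big(\sqrt{m/d}\,z_j\big),\qquad v=-\delta\chi(g^{(1)})h(z).
$$
Then $\sigma|v_j|\le K$. This solver slightly damps the oscillations in a band of high frequencies, by an amount that depends on $A_1$. Its log likelihood ratio is $\delta\chi U-|v|^2/2$, where $U=h(z)\cdot(g-Y)$.

\textit{The size of $U$.} Under $J_t$ we have $g^{(n)}=s_n(t^{(n)}+\xi^{(n)})+\sqrt{s_n}\,\zeta_n$, with independent standard normal $\zeta_n$. Thus $g-Y=w-(I-S)t$, where $w^{(n)}=-(1-s_n)\xi^{(n)}+\sqrt{s_n}\,\zeta_n$. By (\ref{eq:bias}), $U=h(z)\cdot w+o(\sqrt d)$ uniformly. Gaussian integration by parts gives
$$
\E[h(z)\cdot w]=\frac1{\sqrt d}\sum_j\gamma_j\,\E\tanh'\big(\sqrt{m/d}\,z_j\big),\qquad\gamma_j=\sum_{d<n\le2d}s_n^2\varphi_{n,j}^2 .
$$
Here $0\le\gamma_j\le2d/m$, $\sum_j\gamma_j\ge cd$ and $\operatorname{Var}z_j\le4d/m$. By (\ref{eq:bias}), $|\E z|^2=o(d)$, so $|\E z_j|\le\sqrt{d/m}$ for all but $o(m)$ indices. The expectation above is therefore at least $c\sqrt d$.

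The Gaussian Poincar\'e inequality bounds the variance of $h(z)\cdot w$ by $C(1+\E|\Pi h'(z)w|^2)$. The Jacobian $h'$ has operator norm at most $d^{-1/2}$, and $\E|\Pi w|^2\le d$. Also $(I-\Pi)w$ is independent of $z$ with covariance at most $I$, and $\Pi h'$ has Hilbert--Schmidt norm at most 1. So the variance is bounded, and $J_t(U<c\sqrt d)\le C/d$ for a suitable $c>0$.

\textit{Conclusion.} The exact posterior of $g^{(1)}$ is normal with variance $s_1\in[1/2,1]$ for large $m$. Whatever the data, it gives mass at most $C/l$ to $E$ and at least $e^{-l^2}$ to $E'$. Since $de^{-l^2}\to\infty$, with probability tending to one
$$
\Q_Y\big(g^{(1)}\in E',\ U\ge c\sqrt d\big)\ge\tfrac12e^{-l^2}.
$$
On this event $W^v\ge\frac12\exp(c\delta\sqrt d-l^2-1)$, which tends to infinity. The solver is exact when $g^{(1)}\notin E$, so $\Q^v_Y(g^{(1)}\notin E)\le1/W^v\to0$. Rescaling $E$ from $g^{(1)}$ to $A_1$ gives $E_m$.
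\end{proof}

The same proof applies with all $\lambda_n=1$, $t=0$ and $d=\lfloor m/2\rfloor$. In that problem the critical tolerance is $\sigma/m$. So the order in the guideline of \citet{C17} cannot be improved for all problems at once.

\section{Discussion}

For a fixed truth, the BF and the posterior require the same solver tolerance, up to universal constants. In nonparametric problems this tolerance is $\sigma/\sqrt{md}$, where $d=m\varepsilon_m^2/\sigma^2$ is the number of parameters that the data resolve. The prior predictive rule $\sigma/\sqrt m$ and the EABF guideline $\sigma/m$ correspond to the extremes $d\asymp1$ and $d\asymp m$.

These are statements about what a tolerance guarantees. A particular solver, for instance one whose error varies smoothly with $\theta$, may do better than the worst one with its tolerance. Theorem~\ref{thm:wave} suggests caution when the numerical dissipation changes abruptly with the parameter, as it may under adaptive refinement.

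The lower bounds are proved for Gaussian noise of known level, and the general one uses the norm in (\ref{eq:tol}). We have not optimized constants. We also do not know whether theorem~\ref{thm:low} remains true with neither (a) nor (b).

\appendix
\section{Auxiliary lemmas}

\begin{lemma}\label{lem:thin}
If $\pi$ is atomless and $0<\gamma<1$, there are events $E_k$ such that $\int_{E_k}h\,d\pi\to\gamma\int h\,d\pi$ for all $h\in L^1(\pi)$.
\end{lemma}

\begin{proof}
An atomless probability space carries independent events $E_k$ of probability $\gamma$. The functions $1_{E_k}-\gamma$ are orthogonal and uniformly bounded. Bessel's inequality gives the claim for $h\in L^2$, and density gives it for $h\in L^1$.
\end{proof}

\begin{lemma}\label{lem:floor}
There is a universal $c>0$ such that $B_t(\delta)\ge c\delta$ for all $\pi,g,t$ and $0<\delta\le1$.
\end{lemma}

\begin{proof}
Translate so that $t_1=0$. Fix $y_2,\dots,y_m$ and let $\nu_s$ be the posterior law of $g_1$ when $y_1=s$. Then $\nu_{s+5}\propto e^{5g_1}\nu_s$. For the intervals $I=[s-2,s+2]$ and $I'=I+5$ this gives
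$$
\nu_s(I)\,\nu_{s+5}(I')\le e^{45}\,\nu_s(I')\,\nu_{s+5}(I).
$$
With $q(s)=\nu_s(|g_1-s|>2)$ we get
$$(1-q(s))(1-q(s+5))\le e^{45}q(s)q(s+5),$$
and so $q(s)+q(s+5)\ge c$.

Integrate over $s\in[0,1]$ and over the other coordinates. For some $k\in\{0,5\}$, one of the events
$$
\{Y_1\in[k,k+1],\ g_1<k-1\},\qquad\{Y_1\in[k,k+1],\ g_1>k+2\}
$$
has $J_t$-probability bounded below by a universal constant. In the first case take $v=(\delta1_{\{g_1<k-1\}},0,\dots,0)$. When $y_1\ge k$ we have $\ell^v\ge\delta/2$ on $\{g_1<k-1\}$ and $\ell^v=0$ elsewhere. Hence $W^v-1\ge(\delta/2)\Q_y(g_1<k-1)$, and the claim follows on taking expectations. In the second case use $v=(-\delta1_{\{g_1>k+2\}},0,\dots,0)$ in the same way.
\end{proof}

\end{document}
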